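# Universal Observables for Non-invertible Maps through Causal Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal embedding theorem of Manjunath and de Clercq gives finitely many observables that reconstruct every homeomorphism of a compact subset of Euclidean space. For a non-invertible map it gives only a factor of the inverse-limit system. We construct, for each $d$, one continuous driven system with states in $\mathbb R^{3d+2}$ that retains their conclusions and does more for surjective maps of compact subsets of $[0,1]^d$. For every piecewise $C^\infty$ map, its state determines the entire past whenever the present point lies outside a set of Hausdorff dimension zero. For every piecewise polynomial map this set is countable, and for a generic $C^r$ self-map of the cube it is empty. For every $C^1$ map and every invariant measure, the observed dynamics is measure-theoretically isomorphic to the inverse-limit system, so the two Koopman operators are unitarily equivalent. No bound on degree, derivatives or entropy is imposed. Exceptions are unavoidable: every driven system with the unique solution property and states in a Euclidean space confuses two pasts of some $C^\infty$ interval map.

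**Keywords** Causal Embedding, Koopman Operator, Inverse Limits, Driven Systems, Random Fractals.

## Introduction

Observables are chosen before the law governing the data is known. A reconstruction theorem is therefore most useful when one choice serves all the laws that might occur. Non-invertible laws make this hard. One present state can have uncountably many pasts, and a device with a fixed number of variables has to keep them apart however fast they branch.

Manjunath and de Clercq [1] (see also [2, Theorem 1]) obtained such a theorem for invertible laws. Suppose that a driven system has one solution for each input, and that two successive states reveal the input between them. Then the dynamics of pairs of successive states is a factor of the inverse-limit system of any surjective map $T$ that generates the input. It is a conjugate copy when $T$ is a homeomorphism. For other maps the factor can discard all but a finite part of the past.

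Other reconstruction results take a typical observable or network. This is so for delay coordinates [3], their almost-everywhere version for injective maps [4], linear and nonlinear reservoirs driven by diffeomorphisms [5, 6], and fixed linear filters driven by flows [7]. Kato [8] treats non-invertible maps, and recovers orbits up to eventual coincidence for generic pairs of a map and an observable. We know of no earlier result in which one finite-dimensional driven system recovers the inverse-limit system of every smooth map, even up to null sets.

Here we show that $2d+2$ additional state variables, attached to any driven system of the kind used in [1], achieve this for all $C^1$ surjections of compact subsets of $[0,1]^d$. For piecewise smooth maps, which may be discontinuous, we bound the dimension of the set of points whose pasts are not all recovered. We also prove that no finite number of variables removes all exceptions.

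## Causal Embedding and the Koopman Operator without Invertibility

Let $I=[0,1]$, and give $\mathbb R^d$ the maximum norm. A *dynamical system* $(U,T)$ consists of a compact set $U\subset I^d$ and a surjection $T:U\to U$, possibly discontinuous. A *history* is a sequence $\bar u=(\dots,u_{-2},u_{-1})$ in $I^d$, and $\Sigma$ is the compact product space of all histories. The *inverse-limit system* of $(U,T)$ is

$$\hat U_T=\{\bar u\in\Sigma:\ u_n\in U,\ Tu_{n-1}=u_n\text{ for all }n<0\},\qquad \hat T\bar u=(\dots,u_{-1},Tu_{-1}).$$

A *driven system* is a continuous map $g:I^d\times X\to X$, where $X$ is a compact metric space. It is *SI-invertible* if $g(\cdot,x)$ is injective for every $x$. It has the *unique solution property* (USP) if each bi-infinite input admits exactly one bi-infinite solution of $x_{n+1}=g(u_n,x_n)$. In that case $x_0=h(\bar u)$ for a continuous map $h:\Sigma\to X$ [9, Lemma 5], and we put

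$$H_2(\bar u)=\big(h(\dots,u_{-3},u_{-2}),\,h(\bar u)\big),\qquad Y_T=H_2(\hat U_T).$$

The theorem of [1] concerns an SI-invertible $g$ with the USP. It states that $G_T:(x_{n-1},x_n)\mapsto(x_n,x_{n+1})$ is well defined on $Y_T$, that

$$G_T\circ H_2=H_2\circ\hat T, \tag{1}$$

and that $H_2:\hat U_T\to Y_T$ is a homeomorphism whenever $T$ is. When $H_2$ is a homeomorphism, $g$ is said to *causally embed* $(U,T)$.

We ask for a form of recovery that does not use knowledge of $T$. Call $\bar u$ *resolved* if no other history in $\Sigma$ has the same image under $h$. By compactness, $h(\bar v^n)\to h(\bar u)$ then implies $\bar v^n\to\bar u$. Thus both $h$ and $H_2$ topologically embed the set of resolved histories. Define the *exceptional set*

$$Z_T=\{u_{-1}:\ \bar u\in\hat U_T\text{ is not resolved}\}.$$

Every past of every point of $U\setminus Z_T$ is resolved. If $Z_T$ is empty, $g$ causally embeds $(U,T)$.

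We say that $T$ is $C^r$ if it is the restriction of a $C^r$ self-map of $\mathbb R^d$. It is *piecewise $C^r$* (*piecewise polynomial*) if $U$ is a countable union of sets on each of which $T$ agrees with a $C^r$ (polynomial) self-map of $\mathbb R^d$. The pieces are arbitrary sets.

**Theorem 1.** *For every $d\ge1$ there is a driven system $f$, with input space $I^d$ and state space in $\mathbb R^{2d+2}$, that has the following property. Let $g_0$ be any SI-invertible driven system with input space $I^d$ and the USP, and put*

$$g(u,(x,y))=(g_0(u,x),f(u,y)).$$

*Then $g$ is SI-invertible and has the USP, and the following hold for all dynamical systems $(U,T)$ with $U\subset I^d$.*

*(i) If $T$ is piecewise polynomial, then $Z_T$ is at most countable.*

*(ii) If $T$ is piecewise $C^r$ for an integer $r\ge1$, then $\dim_H Z_T\le 2d(d+1)/r$. If $T$ is piecewise $C^\infty$, then $\dim_H Z_T=0$.*

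*(iii) For each $r\in\{0,1,\dots,\infty\}$ there is a residual subset of $C^r(I^d,I^d)$ such that $Z_T=\emptyset$ whenever $T$ is a restriction of one of its members. It contains all polynomial self-maps of $I^d$ with rational coefficients.*

*(iv) If $T$ is $C^1$, there is a $\hat T$-invariant $G_\delta$ set $\Omega_T\subset\hat U_T$ of resolved histories that has full measure for every ergodic $\hat T$-invariant probability measure of positive entropy. On $\Omega_T$, the map $H_2$ is a topological conjugacy onto its image.*

The choice $g_0(u,x)=u$ gives a state space in $\mathbb R^{3d+2}$. One may also take for $g_0$ a recurrent network satisfying the hypotheses of [1]. In either case $g$ still causally embeds every homeomorphism.

For the Koopman operator, neither ergodicity nor positive entropy is needed.

**Theorem 2.** *Let $g$ be as in Theorem 1, let $T$ be $C^1$, and let $\hat\mu$ be any $\hat T$-invariant Borel probability measure, with image $\nu$ under $H_2$. Then $H_2$ is a measure-theoretic isomorphism from $(\hat U_T,\hat T,\hat\mu)$ to $(Y_T,G_T,\nu)$. Hence $\varphi\mapsto\varphi\circ H_2$ is a unitary map from $L^2(\nu)$ onto $L^2(\hat\mu)$ that intertwines the Koopman operators of $G_T$ and $\hat T$.*

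The hypotheses of [1] alone do not give this. For $g_0(u,x)=u$ used by itself, $H_2(\bar u)=(u_{-2},u_{-1})$. For the full logistic map with its absolutely continuous invariant measure, the Koopman operator of $G_T$ is then not invertible, whereas that of $\hat T$ is unitary.

The exceptional sets in (i) and (ii) cannot be eliminated by a better design.

**Theorem 3.** *Let $g$ be any driven system with input space $I^d$, state space in some $\mathbb R^N$, and the USP. Let $U$ be an edge of $I^d$. There is a $C^\infty$ surjection $T:U\to U$ for which $H_2$ is not injective on $\hat U_T$. There is also a continuous such surjection with finitely many affine pieces.*

Formal proofs are in the Supporting Information.

## Equations from Data and Recovery of the Past

Since the system $g$ of Theorem 1 is SI-invertible, the readout $\Gamma:(x_{n-1},x_n)\mapsto u_n$ of [1] exists, and the forecasting equation

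$$x_{n+1}=g\big(\Gamma(x_{n-1},x_n),x_n\big)$$

is unchanged. The new feature is a readout of the past. On states produced by resolved histories, each map $x_n\mapsto u_{n-k}$, $k\ge1$, is well defined, continuous and independent of $T$. Moreover, if the state space lies in $\mathbb R^N$, Theorem 2 and the Stone–Weierstrass theorem show that polynomials in the components of $H_2$ are dense in $L^2(\hat\mu)$. One dictionary of observables is thus complete for all $C^1$ maps and all their invariant measures.

The two non-invertible benchmarks of [1] are covered. The full logistic map $4u(1-u)$ is causally embedded, by (iii). The Pomeau–Manneville map, equal to $u(1+2^\alpha u^\alpha)$ on $[0,\frac12]$ and $2u-1$ on $(\frac12,1]$ with $\alpha>0$, is piecewise $C^\infty$. Its exceptional set therefore has dimension zero.

## Methods

The system $f$ consists of $d+1$ independent memories, indexed by *colours* $c=0,\dots,d$. Each moves on a tree-like space and records the whole past, provided that no input has fallen in a random set $S_c$. A history can be lost only if it visits all $d+1$ sets.

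Several ingredients have precedents. The use of $d+1$ families of disjoint cells goes back to dimension theory and Ostrand [10]. Separating sets that the orbits of a given map seldom visit appear in the work of Lindenstrauss [11] and Kato [8]. Shmerkin and Suomala [12] control intersections of random fractals simultaneously over parametrized families. The update rule (5) below is state-affine in the sense of Sontag [13].

**Random grids.** Fix an integer $b\ge8$ so large that

$$\gamma:=32d^22^d/b\quad\text{satisfies}\quad\gamma^{d+1}\le b^{-d-1/2}. \tag{2}$$

Take independent uniform vectors $\omega_{c,j,n}\in I^d$, for each colour $c$, each *level* $j\ge1$ and each $n\in\mathbb Z^d$. Put

$$\xi_{c,j}(y)=\frac1{2d}\sum_n\omega_{c,j,n}\prod_{l=1}^d\max(0,1-|y_l-n_l|),\qquad \kappa_{c,j}(u)=b^ju+\xi_{c,j}(b^ju).$$

We omit $c$ while it is fixed. The map $\xi_j$ is $\frac12$-Lipschitz, so $\kappa_j$ is a homeomorphism of $\mathbb R^d$ with

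$$\tfrac12b^j|u-v|\le|\kappa_j(u)-\kappa_j(v)|\le\tfrac32b^j|u-v|. \tag{3}$$

**Nested cells.** Let $\psi:\mathbb R\to\mathbb R$ be continuous, equal to the integer $n$ where $|y-n|\le\frac12-\frac3b$, and affine between these intervals. Apply it coordinatewise, and set $\rho_j=\kappa_j^{-1}\circ\psi\circ\kappa_j$. Since $\psi$ is $(b/6)$-Lipschitz and moves points by at most $\frac12$, the map $\rho_j$ is $(b/2)$-Lipschitz and moves points by at most $b^{-j}$.

Hence $\rho_j\circ\dots\circ\rho_J$ and $\rho_j\circ\dots\circ\rho_{J+1}$ differ by at most $b^{-j}2^{-(J-j+1)}$. These compositions converge uniformly to continuous maps $R_j$, and

$$R_j=\rho_j\circ R_{j+1},\qquad |R_j(u)-u|\le2b^{-j}. \tag{4}$$

For $u\in I^d$ define

$$t_{j,n}(u)=\max\Big(0,\ \tfrac12-\tfrac3b-|\kappa_j(R_{j+1}u)-n|\Big).$$

A nonempty set $V=\{t_{j,n}>0\}$ is a *cell* of level $j$, and we write $t_V=t_{j,n}$. Cells with different labels $(j,n)$ count as different.

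Cells of one level are disjoint. On a cell $V$ of level $j$ the map $R_j$ is constant, equal to $\kappa_j^{-1}(n)$. By (4), $\operatorname{diam}V\le4b^{-j}$, and $t_{V'}$ is constant on $V$ for every cell $V'$ of lower level. So the cells containing a given point form a decreasing chain. The position of $V$ in this chain is the same for all points of $V$. We call it the *generation* of $V$; it is at most the level. Distinct cells of one generation are disjoint.

Let $S_c^i$ be the set of points of $I^d$ lying in no cell of colour $c$ and level at least $i$. These sets are compact and increase with $i$. Put $S_c=\bigcup_iS_c^i$. A point outside $S_c$ lies in a cell of every generation.

**The memory.** A *word* is a tuple $w=(V_1,\dots,V_k)$, $k\ge1$, of cells of colour $c$ in which $V_i$ has generation $k+1-i$. Words form a countable set $\mathcal W$. Define

$$h_c:\Sigma\to I^{\mathcal W},\qquad h_c(\bar u)_w=\prod_{i=1}^kt_{V_i}(u_{-i}).$$

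This map is continuous. On the compact metrizable space $X_c=h_c(\Sigma)$ put

$$f_c(u,x)_{(V_1,\dots,V_k)}=t_{V_1}(u)\,x_{(V_2,\dots,V_k)}, \tag{5}$$

where the last factor is $1$ if $k=1$. Finally, let $f$ run $f_0,\dots,f_d$ in parallel on the same input. We prove that Theorem 1 holds for almost every choice of the vectors $\omega_{c,j,n}$.

## Discussion

A fixed finite set of observables obtained from a driven system cannot separate all pasts of all smooth maps. It can, however, do so outside a set of present states of dimension zero, and it can capture the $L^2$ theory of every $C^1$ map.

The system $f$ is only shown to be continuous, and we make no corresponding claim for a $\tanh$ network used alone. The input is the full state $u_n$, and we give no modulus of continuity for the readout of the past. We do not know whether the number $2d+2$ or the bound in (ii) is optimal, or whether some driven system satisfies Theorem 2 for all Lipschitz maps.

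## References

[1] Manjunath G, de Clercq A (2021) Universal set of observables for the Koopman operator through causal embedding. Preprint, an earlier version of [2].

[2] Manjunath G, de Clercq A, Steynberg MJ. Universal set of observables for forecasting physical systems through causal embedding. arXiv:2105.10759.

[3] Takens F (1981) Detecting strange attractors in turbulence, in *Dynamical Systems and Turbulence, Warwick 1980* (Springer), pp. 366–381.

[4] Barański K, Gutman Y, Śpiewak A. A probabilistic Takens theorem. arXiv:1811.05959.

[5] Grigoryeva L, Hart A, Ortega JP (2023) Learning strange attractors with reservoir systems. *Nonlinearity* 36:4674–4708.

[6] Hart AG (2025) Generic and isometric embeddings in reservoir computers. arXiv:2508.21522.

[7] Echo states, synchronization, and universality for continuous-time recurrent neural networks (2026). arXiv:2612.30242.

[8] Kato H (2020) Takens-type reconstruction theorems of one-sided dynamical systems on compact metric spaces. arXiv:2009.01482.

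[9] Manjunath G (2021) Embedding information onto a dynamical system. arXiv:2105.10766.

[10] Ostrand PA (1965) Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.* 71:619–622.

[11] Lindenstrauss E (1995) Lowering topological entropy. *J. Anal. Math.* 67:231–267.

[12] Shmerkin P, Suomala V. Spatially independent martingales, intersections, and applications. arXiv:1409.6707.

[13] Sontag ED (1979) Realization theory of discrete-time nonlinear systems I: the bounded case. *IEEE Trans. Circuits Syst.* 26:342–356.

[14] Nadler SB (1992) *Continuum Theory: An Introduction* (Marcel Dekker).

[15] Walters P (1982) *An Introduction to Ergodic Theory* (Springer).

[16] Kechris AS (1995) *Classical Descriptive Set Theory* (Springer).

[17] Banakh T, Cauty R, Karassev A (2011) Homotopical and homological $Z_n$-sets. *Topology Proc.* 38:29–82.

## Supporting Information

### 1. What one memory records

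**Lemma 1.** *The map $f_c$ is a driven system with the USP, and $X_c$ embeds in $\mathbb R^2$. If no entry of $\bar u$ lies in $S_c$, then $h_c(\bar v)=h_c(\bar u)$ implies $\bar v=\bar u$.*

*Proof.* By (5), $f_c$ is continuous and $f_c(v,h_c(\bar u))=h_c(\dots,u_{-1},v)$. So $f_c$ maps into $X_c$, and solutions exist. Iterating (5) shows that, in any solution, the coordinate $(V_1,\dots,V_k)$ at time $n$ equals $\prod_it_{V_i}(u_{n-i})$. This proves the USP.

Suppose that $\bar u$ avoids $S_c$ and $h_c(\bar v)=h_c(\bar u)$. Given $k$, let $V_i$ be the cell of generation $k+1-i$ containing $u_{-i}$, for $i\le k$. The corresponding coordinate of $h_c(\bar u)$ is positive, so $v_{-i}\in V_i$ too. Thus $|u_{-i}-v_{-i}|\le4b^{-(k+1-i)}$. Letting $k\to\infty$ gives $\bar v=\bar u$.

For the embedding, let $\Sigma_w$ be the nonempty set on which coordinate $w$ of $h_c$ is positive. The *parent* of $w=(V_1,\dots,V_k)$, $k\ge2$, is $(V_1^-,\dots,V_{k-1}^-)$, where $V^-$ is the cell of the preceding generation containing $V$. The coordinates of all ancestors of $w$ are positive and constant on $\Sigma_w$. Distinct words of equal length have disjoint sets $\Sigma_w$. Hence so do any two distinct words neither of which is an ancestor of the other.

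List the words as $w_1,w_2,\dots$, with parents before children. The first $n-1$ coordinates of $h_c$ then have a constant value $p_n$ on $\Sigma_{w_n}$. Let $D_0$ be a point, and put

$$D_n=(D_{n-1}\times\{0\})\cup(\{p_n\}\times I)\subset I^n.$$

By induction, $p_n\in D_{n-1}$, the set $D_n$ is a finite tree, and the first $n$ coordinates of $h_c$ take values in $D_n$. The projections $D_n\to D_{n-1}$ are onto and have connected fibres. An inverse limit of trees under such maps is a dendrite, and every dendrite embeds in the plane [14, 10.36 and 10.37]. Since $X_c$ lies in this inverse limit, the lemma follows. ∎

Thus the state space of $f$ may be taken in $\mathbb R^{2d+2}$. The system $g$ inherits the USP from its components and SI-invertibility from $g_0$. Also, *an unresolved history has an entry in $S_c$ for every colour $c$.*

### 2. A probability estimate

For $y\in\mathbb R^d$, let $W_{c,j}(y)$ be the event that some coordinate of $\kappa_{c,j}(y)$ lies within $8/b$ of $\frac12+\mathbb Z$.

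**Lemma 2.** *(a) If $\operatorname{dist}(y,S_c^i)\le b^{-J}$, then $W_{c,j}(y)$ occurs for $i\le j<J$.*

*(b) Fix $m$ triples $(c,j,y)$ such that any two with the same $(c,j)$ have points at least $2b^{-j}$ apart. The probability that all $m$ events $W_{c,j}(y)$ occur is at most $\gamma^m$.*

*Proof.* (a) Take $s\in S_c^i$ with $|y-s|\le b^{-J}$. Since $s$ lies in no cell of level $j$, some coordinate of $\kappa_j(R_{j+1}s)$ is within $3/b$ of $\frac12+\mathbb Z$. By (4), $|y-R_{j+1}s|\le3b^{-j-1}$. By (3), the images under $\kappa_j$ differ by at most $9/(2b)$.

(b) One of the weights in the sum defining $\xi_{c,j}$ is at least $2^{-d}$. So each coordinate of $\kappa_{c,j}(y)$ has density at most $2d\,2^d$, supported in an interval of length at most $1$. Hence $\mathbb P(W_{c,j}(y))\le d\cdot2d\,2^d\cdot16/b=\gamma$. The event depends only on those $\omega_{c,j,n}$ with $|b^jy-n|<1$, so the $m$ events are independent. ∎

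### 3. Piecewise smooth maps and generic maps

Put $\beta=2d+2$.

**Lemma 3.** *For each degree $q$ there is an $M$ such that the following holds almost surely. For all $i,C\in\mathbb N$ and all sufficiently large $n$, there are no points $p_1,\dots,p_M\in I^d$ and polynomial maps $P_0,\dots,P_d:\mathbb R^d\to\mathbb R^d$, of degree at most $q$ and with coefficients in $[-C,C]$, that satisfy*

$$|P_c(p_a)-P_c(p_{a'})|\ge3b^{-n},\qquad\operatorname{dist}(P_c(p_a),S_c^i)\le\tfrac12b^{-\beta n}$$

*for all $c$ and all $a\ne a'$.*

*Proof.* Let $D$ be the total number of coefficients, and take $M>2\beta D$. Fix $i$ and $C$, and let $n\ge i$. Round the coefficients and the points to a grid whose mesh is a small constant times $b^{-\beta n}$, so that each $P_c(p_a)$ changes by at most $\frac12b^{-\beta n}$. There are $O(b^{\beta n(D+dM)})$ rounded configurations.

For a configuration as in the statement, the rounded values of colour $c$ are $2b^{-n}$-separated and lie within $b^{-\beta n}$ of $S_c^i$. By Lemma 2(a), $W_{c,j}$ occurs at each of them for $n\le j<\beta n$. For a fixed rounded configuration with this separation, Lemma 2(b) and (2) bound the probability of these events by

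$$\gamma^{(d+1)M(\beta-1)n}\le b^{-(d+1/2)(2d+1)Mn}=b^{-(d\beta+1/2)Mn}.$$

The sum over rounded configurations is $O(b^{(\beta D-M/2)n})$, which is summable in $n$. Apply the Borel–Cantelli lemma for each pair $(i,C)$. ∎

*Proof of Theorem 1(i) and (ii).* By Section 1, each point of $Z_T$ has the form $T^Kp$, where $p\in U$ and

$$T^{k_c}p\in S_c^i\qquad(c=0,\dots,d) \tag{6}$$

for some $i$ and some $k_0,\dots,k_d\in\{0,\dots,K\}$. Fix these integers, and fix the pieces containing $p,Tp,\dots,T^{K-1}p$. Let $E$ be the set of all $p$ with these data. There are countably many such sets, so it suffices to bound each $T^K(E)$.

On $E$, the map $T^{k_c}$ agrees with a polynomial (respectively $C^r$) self-map $\Phi_c$ of $\mathbb R^d$. The composition of the remaining $K-k_c$ branches is Lipschitz on $I^d$. So there is an $L>0$ with

$$|T^Kp-T^Kp'|\le L|\Phi_c(p)-\Phi_c(p')|\qquad(p,p'\in E,\ 0\le c\le d). \tag{7}$$

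In the polynomial case, take $M$ from Lemma 3 for the largest degree of the $\Phi_c$. If $M$ points of $E$ had distinct images under $T^K$, their images under each $\Phi_c$ would be distinct points of $S_c^i$. This contradicts Lemma 3 for large $n$. So $T^K(E)$ is finite, which proves (i).

In the $C^r$ case, take $M$ for the degree $r-1$. Cover $I^d$ by $O(b^{\beta nd/r})$ cubes on each of which every $\Phi_c$ is within $\frac12b^{-\beta n}$ of a Taylor polynomial $P_c$ of degree at most $r-1$. The coefficients are bounded independently of the cube and of $n$.

Given a $4Lb^{-n}$-separated subset of $T^K(E)$, choose one preimage in $E$ for each of its points. By (7), the preimages in any one cube have $3b^{-n}$-separated images under each $P_c$. These images lie within $\frac12b^{-\beta n}$ of $S_c^i$. For large $n$, Lemma 3 allows fewer than $M$ preimages in each cube. The separated set therefore has $O(b^{\beta nd/r})$ points. So the upper box dimension of $T^K(E)$ is at most $\beta d/r$, and (ii) follows by countable stability of Hausdorff dimension. ∎

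*Proof of Theorem 1(iii).* Fix $i,k_0,\dots,k_d$. Let $\mathcal O$ be the set of continuous maps $F:I^d\to I^d$ for which no $p\in I^d$ satisfies (6) with $F$ in place of $T$. By compactness, $\mathcal O$ is open in the uniform topology.

Fix a polynomial self-map $F$ of $I^d$. If $F\notin\mathcal O$, then for each $n>i$ one of $O(b^{dn})$ fixed grid points $p'$ satisfies $\operatorname{dist}(F^{k_c}p',S_c^i)\le b^{-n}$ for all $c$. By Lemma 2, this has probability $O(b^{dn}\gamma^{(d+1)(n-i)})=O(b^{-n/2})$. Thus $F\in\mathcal O$ almost surely.

Almost surely, then, each of the countably many sets $\mathcal O$ contains all polynomial self-maps with rational coefficients. These maps are dense in $C^r(I^d,I^d)$: contract the image slightly towards the centre of the cube, and then approximate by polynomials. The intersection of the sets $\mathcal O$ is therefore residual in $C^r(I^d,I^d)$. For a restriction $T$ of one of its members, (6) never holds, so $Z_T=\emptyset$. ∎

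### 4. Continuously differentiable maps

For a $C^1$ map the error of the affine approximation has no prescribed rate. We compensate by using a positive proportion of all scales. Only colour $0$ is needed.

**Lemma 4.** *Let $\theta>0$, and let $M>4(d^2+d+1)/\theta$ be an integer. Almost surely, there do not exist*

- *an index $i$ and a number $\delta>0$,*
- *distinct points $q_0,\dots,q_d\in I^d$ and $d\times d$ matrices $A_0,\dots,A_d$,*
- *a set $\mathcal J\subset\mathbb N$ of upper density greater than $\theta$, and vectors $v_{j,a}\in[-1,1]^d$ for $j\in\mathcal J$ and $1\le a\le M$,*

*such that, for all $l$ and $a\ne a'$, one has $|A_l(v_{j,a}-v_{j,a'})|\ge\delta$ for $j\in\mathcal J$, and*

$$b^j\operatorname{dist}(q_l+b^{-j}A_lv_{j,a},\,S_0^i)\to0\quad\text{as }j\to\infty\text{ in }\mathcal J.$$

*Proof.* Suppose that such data exist. Choose an integer $e\ge1$ with $\|A_l\|<b^e$ for all $l$ and $\delta\ge3b^{-e}$. Put $\ell=8d(e+1)+2e$. Choose rational matrices $A_l'$ with $\|A_l'\|\le b^e$ and $\|A_l-A_l'\|\le b^{-\ell-1}$.

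Round $v_{j,a}$ to $v'_{j,a}\in b^{-\ell-e-1}\mathbb Z^d\cap[-1,1]^d$. Given $J$, round $q_l$ to $q_l'\in b^{-J-\ell-1}\mathbb Z^d\cap I^d$. For $j\in\mathcal J$ with $j\le J$, the point

$$y_{j,l,a}=q_l'+b^{-j}A_l'v'_{j,a}$$

is within $3b^{-j-\ell-1}$ of $q_l+b^{-j}A_lv_{j,a}$. Delete finitely many elements of $\mathcal J$, independently of $J$. We may then assume that each such $j$ is at least $i$, and that its $(d+1)M$ points $y_{j,l,a}$ are $2b^{-j-e}$-separated and lie within $b^{-j-\ell}$ of $S_0^i$. The separation follows from $\delta\ge3b^{-e}$ for equal indices $l$, and from the distinctness of the $q_l$ otherwise. By Lemma 2(a),

$$W_{0,j'}(y_{j,l,a})\text{ occurs for all }l,\ a\text{ and }j+e\le j'<j+\ell. \tag{8}$$

For infinitely many $J$, the set $\mathcal J\cap[1,J]$ contains $t=\lceil\theta J/\ell\rceil$ integers that are congruent modulo $\ell$. Their ranges of $j'$ in (8) are disjoint.

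Now fix $e$ and the $A_l'$. Consider the event that, for a given $J$, some $t$ congruent integers $j\le J$ and some grid points $q_l'$, $v'_{j,a}$ satisfy the separation condition and (8). By Lemma 2(b), its probability is at most

$$2^J\,b^{d(d+1)(J+\ell+2)}\,b^{d(\ell+e+2)Mt}\,\gamma^{(d+1)(\ell-e)Mt}.$$

Since $d(\ell+e+2)-(d+\frac12)(\ell-e)=-\ell/4$, inequality (2) shows that this is $O(b^{(d^2+d+1-M\theta/4)J})$, which is summable in $J$. Almost surely, for each of the countably many choices of $e$ and $A_l'$, the event occurs for only finitely many $J$. This excludes the assumed data. ∎

We fix the vectors $\omega_{c,j,n}$ so that the conclusions of Section 3 hold, and Lemma 4 holds for all rational $\theta$ and all admissible $M$.

Write $\operatorname{ent}_\mu$ for measure-theoretic entropy. We use these standard facts [15, Chapter 4]. An invariant measure and its lift to the inverse limit have equal entropy. For a finite partition $\mathcal Q$, the quantity $\operatorname{ent}_\mu(T^n,\mathcal Q)$ is at most the conditional entropy of $T^{-n}\mathcal Q$ given $\mathcal Q$. It tends to $n\operatorname{ent}_\mu(T)$ along any increasing sequence of finite partitions that generates the Borel sets.

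*Proof of Theorem 1(iv).* The map $\hat T$ is now a homeomorphism. Let $\Omega_T$ consist of those $\bar u\in\hat U_T$ whose whole orbit, past and future, avoids $S_0$. It is an invariant $G_\delta$ set, and its elements are resolved by Lemma 1. It suffices to show that $\mu(S_0^i)=0$ for every $i$ and every ergodic $T$-invariant probability measure $\mu$ of positive entropy. Suppose instead that $\mu(S_0^i)>0$.

Write $T=F|_U$ with $F$ of class $C^1$, and let $L\ge2$ be a Lipschitz constant of $T$. Choose, in this order:

- a number $\eta$ with $0<\eta<\operatorname{ent}_\mu(T)$;
- a positive rational $\theta\le\eta/(12d\log L)$, and $M$ as in Lemma 4;
- by ergodicity, an integer $K$ such that the set $B$ of points visiting $S_0^i$ at least $d+1$ times during times $0,\dots,K$ has measure greater than $1-\theta$;
- an integer $n\ge K$ with $(K+1)\log2+\log(2^dM)\le n\eta/2$.

Let $\mathcal Q_j$ partition $U$ according to the half-open grid cube of side $b^{-j}$ containing a point, and the set of times in $\{0,\dots,K\}$ at which the point visits $S_0^i$. For $Q\in\mathcal Q_j$, let $N(Q)$ be the number of these cubes that meet $T^nQ$. Then $N(Q)\le(L^n+2)^d\le L^{2nd}$. Call $Q$ *rich* if $N(Q)\ge2^dM$, and let $B_j$ be the union of the rich atoms. For all large $j$,

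$$n\eta\le\operatorname{ent}_\mu(T^n,\mathcal Q_j)\le(K+1)\log2+\sum_Q\mu(Q)\log N(Q)\le\frac{n\eta}2+2nd\,\mu(B_j)\log L.$$

Thus $\mu(B_j)\ge3\theta$ and $\mu(B\cap B_j)\ge2\theta$. By the reverse Fatou lemma, the set $\mathcal J=\{j:p\in B_j\}$ has upper density greater than $\theta$ for a set of points $p\in B$ of positive measure. Eventually periodic points form a null set, since $\mu$ is ergodic of positive entropy. So we may take such a $p$ whose iterates are all distinct.

Let $k_0<\dots<k_d\le K$ be times at which $p$ visits $S_0^i$. Put $q_l=T^{k_l}p$ and $A_l=DF^{k_l}(p)$. For $j\in\mathcal J$, the atom $Q$ containing $p$ is rich. Among the cubes meeting $T^nQ$, some $M$ have indices that are congruent modulo $2$ in every coordinate. So there are $p_{j,1},\dots,p_{j,M}\in Q$ with $b^{-j}$-separated images under $T^n$.

Their images under $T^{k_l}$ are then $L^{-n}b^{-j}$-separated, and lie in $S_0^i$ by the definition of $\mathcal Q_j$. With $v_{j,a}=b^j(p_{j,a}-p)\in[-1,1]^d$, differentiability at $p$ gives

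$$T^{k_l}p_{j,a}=q_l+b^{-j}A_lv_{j,a}+o(b^{-j}).$$

After finitely many $j$ are deleted, these data contradict Lemma 4 with $\delta=L^{-n}/2$. ∎

*Proof of Theorem 2.* An injective Borel map between standard Borel spaces is a Borel isomorphism onto its image [16, Corollary 15.2]. In view of (1), it is enough to find a Borel set of full measure on which $H_2$ is injective. If $\hat\mu(\Omega_T)=1$, take $\Omega_T$.

Otherwise, let $\hat\lambda$ be the normalized restriction of $\hat\mu$ to the complement of $\Omega_T$. By Theorem 1(iv), almost every ergodic component of $\hat\lambda$ has zero entropy. Entropy is the integral of the entropies of the components [15, Theorem 8.4]. So $\hat\lambda$ has zero entropy, as does its image $\lambda$ under $\bar u\mapsto u_{-1}$.

A transformation of zero entropy on a standard probability space is invertible modulo null sets [15, Corollary 4.14.3]. Hence there is a Borel map $\zeta:U\to U$ with $\zeta(Tu)=u$ for $\lambda$-almost every $u$. The Borel set

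$$\Omega'=\{\bar u\in\hat U_T:\ u_{-k-1}=\zeta(u_{-k})\text{ for all }k\ge1\}$$

has full $\hat\lambda$-measure. By SI-invertibility, $H_2(\bar u)$ determines $u_{-1}$, so $H_2$ is injective on $\Omega'$. Histories in $\Omega_T$ are resolved. Thus $H_2$ is injective on $\Omega_T\cup\Omega'$, which has full $\hat\mu$-measure. ∎

### 5. Exceptions are unavoidable

We need two histories with the same image that agree in their most recent entries and differ in *every* earlier entry. We find them with a homological notion of codimension, that of homological $Z_n$-sets [17], and prove the properties we use.

Let $E$ be the space of eventually constant sequences $s=(s_1,s_2,\dots)$ in $(1,2)$, with the supremum metric. A *box* is a set $E\cap\prod_kO_k$, where the $O_k\subset(1,2)$ are open intervals that eventually equal one interval $O_\infty$. Boxes form a base, and a nonempty intersection of two boxes is a box.

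For closed $F$ and open $O$ in $E$, write $\mathsf H_j(O|F)$ for the singular homology group of the pair $(O,O\setminus F)$. Let $\operatorname{cd}F$ be the least $j$ for which this group is nonzero for some $O$, or $\infty$ if there is none. Thus $\operatorname{cd}E=0$ and $\operatorname{cd}\emptyset=\infty$.

**Lemma 5.** *Let $F,F_1,F_2$ be closed in $E$.*

*(a) If $\operatorname{cd}F=j<\infty$, then $\mathsf H_j(B|F)\ne0$ for some box $B$.*

*(b) $\operatorname{cd}(F_1\cup F_2)=\min(\operatorname{cd}F_1,\operatorname{cd}F_2)$.*

*(c) If $m$ coordinates are constant on $F$, then $\operatorname{cd}F\ge m$.*

*(d) If $\chi:E\to\mathbb R$ is continuous, then $\operatorname{cd}(F\cap\chi^{-1}(t))\le\operatorname{cd}F+1$ for some $t$.*

*Proof.* (a) Otherwise the groups of degree at most $j$ vanish for all boxes. The Mayer–Vietoris sequence and induction extend this to finite unions of boxes. Chains have compact support, so it extends to all open sets, a contradiction.

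(b) Put $F=F_1\cup F_2$. The exact sequence of the triple $(O,O\setminus F_1,O\setminus F)$ reads

$$\mathsf H_j(O\setminus F_1|F)\to\mathsf H_j(O|F)\to\mathsf H_j(O|F_1)\to\mathsf H_{j-1}(O\setminus F_1|F).$$

The last three terms give $\operatorname{cd}F_1\ge\operatorname{cd}F$, and the same holds for $F_2$ by symmetry. The first term equals $\mathsf H_j(O\setminus F_1|F_2)$, so the first three terms give the reverse inequality.

(c) By (b), we may take $F$ to be the whole set on which the $m$ coordinates have the given values. For a box $B$ meeting $F$, the pair $(B,B\setminus F)$ is homotopy equivalent to $(\mathbb R^m,\mathbb R^m\setminus\{0\})$. Apply (a).

(d) We may assume $j=\operatorname{cd}F<\infty$. Take $0\ne z\in\mathsf H_j(O|F)$. By Zorn's lemma and compactness of supports, there is a minimal closed $F_0\subset F$ such that $z$ has nonzero image in $\mathsf H_j(O|F_0)$. If $\chi$ is constant on $F_0$, we are done by (b).

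Otherwise take $t$ strictly between two values of $\chi$ on $F_0$. The sets $F_-=F_0\cap\{\chi\le t\}$ and $F_+=F_0\cap\{\chi\ge t\}$ are proper subsets of $F_0$. In the exact Mayer–Vietoris sequence

$$\mathsf H_{j+1}(O|F_-\cap F_+)\to\mathsf H_j(O|F_0)\to\mathsf H_j(O|F_-)\oplus\mathsf H_j(O|F_+),$$

the second map kills the image of $z$. So the first group is nonzero, and (b) finishes the proof. ∎

**Lemma 6.** *Let $\phi:E\to\mathbb R^n$ be continuous for the product topology. There are $s,s'\in E$ and $K\ge1$ such that $\phi(s)=\phi(s')$, and $s_k=s_k'$ exactly when $k\le K$.*

*Proof.* Consider pairs $(F,J)$ in which $J\subset\mathbb N$ is finite and $F$ is a fibre of $s\mapsto(\phi(s),(s_k)_{k\in J})$ with $\operatorname{cd}F<\infty$. Such pairs exist by Lemma 5(d). By (c), we can choose one that minimizes $\operatorname{cd}F-|J|$. By (d), adding an index to $J$ and passing to a suitable fibre does not increase this number. So we may assume $J=\{1,\dots,K\}$ with $K\ge1$.

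Put $j=\operatorname{cd}F$ and fix $s\in F$. By minimality,

$$\operatorname{cd}\{s'\in F:\ s_k'=s_k\}>j\qquad(k>K). \tag{9}$$

By (a), there are a box $B=E\cap\prod O_k$ and a relative cycle $z$ that is nonzero in $\mathsf H_j(B|F)$. Choose an open interval $O'\subset O_\infty$ that omits the eventual value of $s$, and a point $\sigma\in O'$. Take $m>K$ so large that $O_k=O_\infty$ and $s_k$ is constant for $k>m$.

Move all coordinates of index greater than $m$ linearly to $\sigma$. This homotopy preserves $B$, and moves points by at most $2^{-m}$ in the metric $\sum_k2^{-k}|s_k-s_k'|$. In that metric $F$ is closed, and the support of $\partial z$ is compact and disjoint from $F$. So for large $m$ the homotopy keeps $\partial z$ off $F$. It ends in the box $B'$ obtained from $B$ by replacing $O_k$ with $O'$ for $k>m$. Hence $\mathsf H_j(B'|F)\ne0$.

Let $F'$ be the union of the sets in (9) for $K<k\le m$. By (b), $\mathsf H_j(B'|F')=0$. So $B'\cap F\ne B'\cap F'$, and any $s'\in B'\cap(F\setminus F')$ has the required properties. ∎

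*Proof of Theorem 3.* Identify $U$ with $I$. To $s\in E$ associate the history with $u_{-k}=2^{-k-1}s_k$, and let $\phi(s)\in\mathbb R^{2N}$ be its image under $H_2$. Lemma 6 gives distinct histories $\bar u,\bar v$ with $H_2(\bar u)=H_2(\bar v)$, such that $u_{-k}=v_{-k}$ exactly when $k\le K$.

The entries of index $-k$ lie in $(2^{-k-1},2^{-k})$, and these intervals are disjoint. Also, $u_{-k-1}=v_{-k-1}$ implies $u_{-k}=v_{-k}$. So the requirements

$$Tu_{-k-1}=u_{-k},\qquad Tv_{-k-1}=v_{-k}\qquad(k\ge1)$$

are consistent. Since $s$ and $s'$ are eventually constant, all but finitely many of them are met by setting $T(u)=2u$ on a small interval $[0,2^{-m}]$. The remaining ones, together with $T(1)=1$, prescribe $T$ at finitely many points of $(2^{-m},1]$. They can be met by a $C^\infty$ map into $I$, and also by a continuous map into $I$ with finitely many affine pieces. Either map fixes $0$ and $1$, so it is surjective, and both $\bar u$ and $\bar v$ belong to $\hat U_T$. ∎
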